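# Baseline-Free Defect Localization from a Single Wavefield: Exact Recovery in an Unknown Medium with Multiple Scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the localization of point defects from one time-harmonic wavefield, sampled on a periodic grid of $N$ sites, when nothing has been measured on the undamaged medium. The medium is homogeneous, but its dispersion relation is unknown and is not parametrized. We show that a polynomial-time algorithm exactly locates up to $N^{1-\gamma}$ randomly placed defects, for any fixed $\gamma>0$. It also returns their contrasts and the symbol of the medium outside the excitation band, up to a common scale. The main hypotheses are that the excitation band is a small fraction of the spectrum and that the scattering is spread over a constant fraction of the defects. The guarantee holds simultaneously for all such scattering amplitudes, so it covers multiple scattering of every order, and it is stable under noise. We also prove that $\gamma$ cannot be taken to be zero, and that the natural $\ell_1$ program can fail once the number of defects exceeds about $N^{2/3}$.

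**Index Terms.** Anomaly detection, blind deconvolution, multiple scattering, non-destructive evaluation, support recovery.

## I. Introduction

A scanning laser vibrometer records the motion of a structure at every point of a fine grid. Such data raise the hope of *baseline-free* inspection, in which defects are found with no model of the material and no measurement of a pristine copy. Elyaderani, Jain, Druce, Gonella and Haupt [1] pursued this goal with the group Lasso; see also [2]. They postulated that the wavefield is a sum of a few cosine modes and a few localized spikes. For random supports and independent random coefficient directions, they proved support recovery beyond the square-root bottleneck.

Solutions of a wave equation do not in general satisfy these hypotheses. A time-harmonic field $u$ obeys

$$(L+V)u=f. \tag{1}$$

Here $L$ is the convolution operator of the undamaged medium, with symbol $P$, $V$ is multiplication by contrasts supported on the defect set $E$, and $f$ is the excitation. In terms of the induced source $a=-Vu$, which is supported on $E$,

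$$P(\xi)\hat u(\xi)=\hat a(\xi)+\hat f(\xi). \tag{2}$$

Each defect thus radiates a Green's function, which is neither a spike nor a short sum of modes. Each defect is also illuminated by all the others, so the entries of $a$ depend on one another and on the whole of $E$. Finally, without a baseline, $P$ contributes as many unknowns as there are samples.

We ask whether baseline-free localization is possible under (1), in polynomial time and beyond the square-root bottleneck. We show that it is.

### A. Prior Work and Our Contributions

The analyses [1], [3], [4] concern known dictionaries and coefficients with independent signs or directions. Sparse methods for point scatterers with multiple scattering [5], [6] use array or far-field data, which are poorer than ours, but they rely on a known reference Green's function.

Equation (2) is also a blind deconvolution problem. Existing guarantees use a random coding subspace [7], many independent inputs [8], a short filter [9], or an approximately short inverse filter together with an initial guess [10]. Here there is one input, the filter has full length, and the amplitudes are not random.

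Our starting point is the classical observation that a filter with positive transform leaves Fourier phases unchanged [11], [12]. Phase-only images have been used to highlight sparse foregrounds and surface defects [13], [14]. Exact sparse recovery from phases is proved in [15], [16] for Gaussian sensing matrices. In our problem the matrix is the Fourier matrix, and the only randomness is in the defect positions.

Our contributions are the following.

- We give an algorithm that recovers $a$, up to scale, from one wavefield with up to $N^{1-\gamma}$ defects (Theorem 1 and Corollary 1). The medium, the excitation and the amplitudes may all be chosen *after* the positions. To our knowledge this is the first guarantee of exact localization that allows both an unknown nonparametric medium and multiple scattering.
- We show that a polynomial gap between the number of defects and $N$ is necessary. We also show that dependent amplitudes can defeat the Fourier version of the $\ell_1$ program of [15] beyond about $N^{2/3}$ defects (Theorem 2).
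- The main tool is a linearization theorem for trigonometric sums on a random set that is uniform in their coefficients (Lemmas 3–6).

Several ingredients are borrowed. The outer loop of the algorithm follows CoSaMP [17], and its reflection step is related to the iterations of [11]. Its semidefinite step is inspired by reweighting methods in robust estimation [18]. The linearization is an analogue of Bussgang's identity [19]. Its proof uses a Lindeberg-type expansion, Maurey's empirical method [20], and Bourgain's theorem on $\Lambda(p)$ sets [21], [22].

### B. Notation and Organization

The grid $\Gamma$ is a product of at most three cyclic groups, and $N=|\Gamma|$. For a site $x$ and a wavenumber $\xi$, let $\chi_x(\xi)$ be the usual character, so that $\hat b=\sum_x b(x)\chi_x$. The sign $\int$ denotes the average over the $N$ wavenumbers, and $L^p$ norms refer to this average. The inverse transform is $\Psi^\vee(x)=\int\Psi\bar\chi_x$.

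We write $\langle c,d\rangle=\sum_x\overline{c(x)}d(x)=\int\bar{\hat c}\,\hat d$, and $\|\cdot\|$ is the associated norm. The vector $b_S$ equals $b$ on $S$ and vanishes elsewhere. We set $\operatorname{sgn}z=z/|z|$ and $\operatorname{sgn}0=1$. A vector $c$ supported in $E=\{x_1,\dots,x_s\}$ is identified with $(c_j)=(c(x_j))\in\mathbb C^s$.

Section II states the main results, and Section III applies them to (1). Sections IV and V contain the proofs, and Section VI discusses limitations. The lemmata are proved in the Appendix.

## II. Main Theoretical Results

We observe $y\in\mathbb C^\Gamma$ and know a set $\Omega$ of wavenumbers such that

$$P(\xi)\hat y(\xi)=\hat a(\xi)+\hat n(\xi)\qquad(\xi\notin\Omega). \tag{3}$$

The symbol $P$, the source $a$ and the perturbation $n$ are unknown. Nothing is assumed about $\hat y$ on $\Omega$. We use three assumptions.

- **M1)** The sites $x_1,\dots,x_s$ are drawn uniformly from $\Gamma$ without replacement.
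- **M2)** The source $a\neq0$ is supported in $E$, and $\|a\|^4/\|a\|_4^4\ge s/\kappa$.
- **M3)** $P>0$ outside $\Omega$, $|\Omega|\le\delta N$, and $\eta:=\|n\|/\|a\|\le\delta$.

The algorithm uses only the phases of the data. Put $v=\operatorname{sgn}\hat y$ outside $\Omega$ and $v=0$ on $\Omega$. Define the real-linear maps

$$\mathcal Ab=\operatorname{Im}(\bar v\hat b),\qquad R=I-2\mathcal A^*\mathcal A,$$

where the adjoint refers to $\operatorname{Re}\langle\cdot,\cdot\rangle$. Then $\widehat{Rb}=v^2\bar{\hat b}$ outside $\Omega$, and $\widehat{Rb}=\hat b$ on $\Omega$. So $R$ is a self-adjoint isometry, and $\mathcal A$ is a contraction. By (3),

$$\|\mathcal Aa\|\le\eta\|a\|. \tag{4}$$

**Algorithm.** Fix an integer $k$. Keep the $k$ entries of $v^\vee$ of largest modulus, and normalize to obtain a unit vector $b_0$. Set $\ell(b)=\operatorname{Re}\langle b_0,b\rangle$. For $t=0,1,\dots$, repeat three steps.

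1. *Reflect.* Compute $z=Rb_t$, and let $S$ index its $k$ entries of largest modulus.
2. *Reweight.* Choose $\lambda\in[0,1]^S$ to minimize $\sum_{x\in S}\lambda_x|z(x)|^2$, subject to
$$Q_\lambda(d):=\|\mathcal Ad\|^2+\ell(d)^2+\sum_{x\in S}\lambda_x|d(x)|^2\ \ge\ \tfrac14\|d\|^2 \tag{5}$$
for all $d$ supported in $S$.
3. *Refit.* Let $b_{t+1}$ minimize $\|\mathcal Ab\|^2+(\ell(b)-1)^2+\sum_{x\in S}\lambda_x|b(x)|^2$ over $b$ supported in $S$.

Step 2 is a semidefinite program in $k$ variables, and $\lambda\equiv1/2$ is strictly feasible. Step 3 is a least-squares problem. The algorithm therefore runs in polynomial time. Inexact solution of Step 2 is treated at the end of Section IV.

### A. Main Result

**Theorem 1.** *For every $\gamma\in(0,1)$ and $\kappa\ge1$ there is $\delta>0$ with the following property. Suppose that*

$$1/\delta\le s\le N^{1-\gamma},\qquad 1000s\le k\le1000\kappa s,$$

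*and that M1 holds. Then, with probability at least $1-3N^{-\gamma/2}$, simultaneously for all instances of (3) that satisfy M2 and M3,*

$$\left\|\frac{b_t}{\|b_t\|}-\frac a{\|a\|}\right\|\le2^{-t}+125\,\eta\qquad\text{for all }t\ge0. \tag{6}$$

The probability refers to the positions alone. No signs or phases of $a$ are assumed random, and $a$ may be any function of $E$ that satisfies M2. This is why multiple scattering needs no separate analysis.

The quantity in M2 is the participation ratio, the effective number of defects that scatter. Individual defects may be arbitrarily weak. Some assumption of this kind is needed. If $E$ contains a progression $x-h,x,x+h$, then the sources $(0,1,0)$ and $(\frac13,1,\frac13)$ on it have the same Fourier phases.

Assumption M3 places no condition on the size or smoothness of $P$. It allows a constant fraction of the spectrum to be arbitrary. The number of defects need only be known within the factor $\kappa$.

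### B. Limits of Recovery

**Theorem 2.** *Let $N$ be a power of two, and assume M1.*

*(a) Fix a power of two $q\ge2$, and let $s/N^{1-1/q}\to\infty$. With probability tending to one, two sources with different supports produce the same data in (3). Both satisfy M2 with $\kappa=2$, and they share the same positive $P$, the same $\Omega$ of size $N/q$, and $n=0$.*

*(b) Let $s\ge16(N\log N)^{2/3}$, $\Omega=\emptyset$, $n=0$ and $P>0$. With probability at least $1-1/N$ there is a source with $|a_j|=1$ for all $j$ such that no multiple of $a$ solves*

$$\min\|b\|_1\quad\text{subject to}\quad\mathcal Ab=0,\quad\operatorname{Re}\int\bar v\hat b=1. \tag{7}$$

By (a), no method extends Theorem 1 to $s=N^{1-o(1)}$ with $\delta$ fixed.

Part (b) explains Step 2. Dependent amplitudes can create *ghosts*: vectors that are much sparser than $a$ and are exactly consistent with the observed phases. Thus $\mathcal A$ need not have a restricted isometry property, even transversally to $a$. Step 2 penalizes the ghosts while putting almost no weight on the true defects.

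## III. Application: Structural Anomaly Detection

### A. Approach

Two real frames a quarter period apart determine the complex field $u$ in (1). We observe $y=u+w$, where $w$ is measurement noise.

A lossless medium has a real symbol. This symbol is positive at short wavelengths, where stiffness dominates inertia. For a thin isotropic plate, for example, $P(\xi)$ is a positive multiple of $|\xi|^4-\xi_0^4$, where $\xi_0$ is the propagating wavenumber. Anisotropic and nonlocal media are equally allowed.

We take $\Omega$ to be any set containing the spectrum of $f$ and the region where $P\le0$. In two dimensions, the wavelengths longer than $\Lambda$ grid spacings occupy a fraction of about $\pi/\Lambda^2$ of the spectrum. So, for a smooth excitation and a fine enough scan, a fixed low-frequency disc will do.

Then (3) holds with $a=-Vu$ and $\hat n=P\hat w\,1_{\Omega^c}$. Weak damping and out-of-band excitation can also be absorbed into $n$.

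### B. Main Results

**Corollary 1.** *On the event of Theorem 1, consider any solution of (1), with arbitrary complex contrasts, for which $\hat f=0$ outside $\Omega$ and M2 and M3 hold. Suppose that $|a_j|\ge\alpha\|a\|$ for all $j$, where $\alpha>0$. Let $\hat E_t=\{x:|b_t(x)|>\alpha\|b_t\|/2\}$. Then*

$$|\hat E_t\,\triangle\,E|\le4\,(2^{-t}+125\eta)^2/\alpha^2 .$$

*In particular, $\hat E_t=E$ whenever $2^{-t}+125\eta<\alpha/2$.*

*If $w=0$, localization is exact for every $t>\log_2(2/\alpha)$. One further linear system then gives all the contrasts, and gives $P(\xi)$ for every $\xi\notin\Omega$ with $\hat u(\xi)\ne0$, up to one common positive factor.*

The common factor is unavoidable, since multiplying $L$, $V$ and $f$ by it leaves $u$ unchanged. Assumption M2 holds, for instance, when the contrasts have comparable moduli and the values $u(x_j)$ have a bounded normalized fourth moment. The contrasts need not be small.

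## IV. Proof of Theorem 1

### A. Overview of Approach

We define two likely events that depend only on the positions. After that, no further randomness of $E$ is used.

On these events, $\hat a(\xi)$ behaves like a Gaussian variable when $\xi$ is uniform, for every $a$ satisfying M2. Moreover, a sparse test vector detects only the linear part of a nonlinear function of $\hat a$. It follows that $b_0$ is close to $a$, and that on sparse vectors $R$ nearly decouples $E$ from its complement. This decoupling makes the iteration contract.

### B. Two Properties of the Defect Set

Put $\tau=N^{-\gamma/4}s^{-1/2}$. We use two finite sets of vectors.

- $\mathcal C$ consists of the vectors in $\mathbb C^s$ whose entries lie in $(\sqrt s\log N)^{-1}\mathbb Z[i]$ and have modulus at most $s^{-1/2}\log N$.
- $\mathcal G_m$ consists of the vectors in $\mathbb C^\Gamma$ with at most $m$ nonzero entries, all in $N^{-1}\mathbb Z[i]$ and of modulus at most $N$.

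For $g\in\mathbb C^\Gamma$ and $c\in\mathbb C^s$, write

$$\Psi_{g,c}=e^{i\operatorname{Re}\hat g}\left(e^{i\operatorname{Re}\hat c}-e^{-\|c\|^2/4}\right).$$

A *rule* assigns to each $j$ a set $W_j\subset\Gamma$ that depends only on $x_1,\dots,x_{j-1}$. An index $j$ is a *hit* if $x_j\in W_j$ and $|W_j|\le N^{1-\gamma/3}$. The rules of order $m$ are the following.

**(R1)** For $h\in\Gamma$, take $W_j=\{x_i\pm h:i<j\}$.

**(R2)** For $h\in\Gamma$, $g\in\mathcal G_m$ and $c\in\mathcal C$, start from $\Phi_0=\chi_he^{i\operatorname{Re}\hat g}$ and take

$$W_j=\Big\{x:\ \Big|\int\Phi_{j-1}\chi_{lx}\Big|>\tau\ \text{ for some }l\in\{\pm1,\pm2\}\Big\}.$$

Put $\Phi_j=\Phi_{j-1}$ if $x_j\in W_j$, and $\Phi_j=\Phi_{j-1}e^{i\operatorname{Re}(c_j\chi_{x_j})}$ otherwise.

**(R3)** For $0\le j_0<s$, $g,b\in\mathcal G_m$, and $c\in\mathcal C$ vanishing at all indices above $j_0$, take $W_j=\emptyset$ for $j\le j_0$, and

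$$W_j=\{x:|(\Psi_{g,c}\hat b)^\vee(x)|>\tau\}\qquad(j>j_0).$$

**Lemma 1.** *There is $C_\gamma$ such that, for large $N$, the following event $\mathcal E_1$ has probability at least $1-N^{-2}$: for all $1\le m\le N$, every rule of order $m$ has at most*

$$C_\gamma\left(m+s\,\frac{\log\log N}{\log N}\right)$$

*hits.*

**Lemma 2** (adapted from [21], [22])**.** *Define $p>2$ by $2/p=1-\gamma/2$. There is $C'_\gamma$ such that, for large $N$, the following event $\mathcal E_2$ has probability at least $1-2N^{-\gamma/2}$:*

$$\|\hat c\|_{L^p}\le C'_\gamma\|c\|\quad\text{for all }c\text{ supported in }E.$$

### C. Gaussian Behavior for All Amplitudes

It is convenient to work with sequences. Call a sequence of grids and ordered defect sets *admissible* if $s\to\infty$, $s\le N^{1-\gamma}$, and every term satisfies $\mathcal E_1\cap\mathcal E_2$. We suppress the sequence index. A sequence of vectors $c$ of bounded norm is

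- *spread* if it is supported in $E$ and $s\|c\|_4^4=O(1)$;
- *sparse* if it has $O(s)$ nonzero entries;
- *thin* if it has $o(s)$ nonzero entries.

These vectors may depend on $E$ in any way. For spread $c$ and any index set $J$, Hölder's inequality gives

$$\|c_J\|=O\big((|J|/s)^{1/4}\big). \tag{8}$$

The next three lemmata hold along every admissible sequence.

**Lemma 3.** *If $c$ is spread and $g$ is thin, then $\|\Psi_{g,c}^\vee\|_\infty\to0$.*

Taking $g=0$ and evaluating at the origin gives $\int e^{i\operatorname{Re}\hat c}-e^{-\|c\|^2/4}\to0$. Linear combinations of spread vectors are spread. Hence, with $\xi$ uniform, every joint limit in law of the transforms of finitely many spread vectors is a centered circular Gaussian vector. Its covariance is the limiting Gram matrix.

**Lemma 4.** *Let $c'$ and $c$ be spread, with $c'$ supported on indices $j\le j_0$ and $c$ on indices $j>j_0$. Let $g$ be thin and $d$ sparse. Then*

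$$\int\Psi_{g,c'}\,(\operatorname{Re}\hat c)\,\hat d\to0.$$

**Lemma 5.** *Let $a$ and $c$ be spread, $g$ thin and $d$ sparse. Suppose that $(\hat a,\hat c,\hat g,\hat d)$ converges in law to $(A,B,T,D)$. If $F(A,B)$ is square integrable and orthogonal to $1,A,\bar A,B,\bar B$, then*

$$\mathbb E\big[F(A,B)\,e^{i\operatorname{Re}T}D\big]=0.$$

### D. Linearization of the Phase

From now on we normalize $\|a\|=1$. The preceding lemmata yield a finite-sample statement.

**Lemma 6.** *For all $\gamma,\kappa,K,\epsilon$ there is $\delta>0$ such that the following holds. Suppose that $1/\delta\le s\le N^{1-\gamma}$, that $\mathcal E_1\cap\mathcal E_2$ occurs, and that M2 and M3 hold. Then every $d$ with at most $Ks$ nonzero entries satisfies*

$$\Big|\langle v^\vee,d\rangle-\tfrac{\sqrt\pi}2\langle a,d\rangle\Big|\le\tfrac\epsilon5\|d\|, \tag{9}$$

$$\big\|(Rd)_E-\langle d,a\rangle a\big\|\le\epsilon\|d\|. \tag{10}$$

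We fix $\epsilon=10^{-4}$ and $K=2000\kappa$, so that the lemma covers all vectors with at most $2k$ nonzero entries. We decrease $\delta$ so that $\delta\le1/200$, $k\le N$, and Lemmas 1 and 2 apply. Then $\mathcal E_1\cap\mathcal E_2$ has probability at least $1-3N^{-\gamma/2}$.

Let $S_0$ be the set selected at initialization, and let $\rho=\sqrt\pi/2$. By (9),

$$\|(v^\vee-\rho a)_{S_0\cup E}\|\le\epsilon/5.$$

Since $(v^\vee)_{S_0}$ is a best $k$-term approximation of $(v^\vee)_{S_0\cup E}$, it is within $2\epsilon/5$ of $\rho a$. The elementary inequality

$$\Big\|\frac b{\|b\|}-\frac{b'}{\|b'\|}\Big\|\le\frac{2\|b-b'\|}{\|b'\|} \tag{11}$$

now gives

$$\|b_0-a\|\le\epsilon. \tag{12}$$

### E. The Weights Avoid the True Defects

Inequality (10) says nothing about $(Rd)_{E^c}$, which is where the ghosts lie. It is nevertheless enough to control Step 2.

**Lemma 7.** *Under (10) and (12), every solution of Step 2 satisfies*

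$$\sum_{x\in S\cap E}\lambda_x|z(x)|^2\le6\epsilon\,\|z_{E^c}\|^2.$$

### F. Completing the Proof of Theorem 1

Put $a^*=a/\ell(a)$, $\eta^*=\eta\|a^*\|$ and $r_t=\|b_t-a^*\|$. By (12),

$$\ell(a)=1-\tfrac12\|b_0-a\|^2\in[1-\epsilon^2/2,\,1],$$

so $r_0\le2\epsilon$. We claim that

$$r_t\le\tfrac12\quad\Longrightarrow\quad r_{t+1}\le\tfrac12r_t+31\eta^*. \tag{13}$$

Let $d=b_t-a^*$ and $r=r_t+2\eta^*$. Then $z=a^*+Rd-2\mathcal A^*\mathcal Aa^*$. By (4) and (10),

$$\|z_{E^c}\|\le r,\qquad\|z_E-\zeta a^*\|\le\epsilon r+2\eta^*, \tag{14}$$

where $\zeta=1+\ell(a)\langle d,a\rangle$ has modulus at least $1/2$.

An entry of $z$ outside $S$ is no larger than any entry in $S\setminus E$, and there are at least $k-s\ge999s$ of the latter. Hence $\|z_{E\setminus S}\|\le r/\sqrt{999}$. Combining this bound and Lemma 7 with (14) gives

$$X:=\|a^*_{E\setminus S}\|\le2\big(r/\sqrt{999}+\epsilon r+2\eta^*\big),$$

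$$Y:=\Big(\sum_{x\in S}\lambda_x|a^*(x)|^2\Big)^{1/2}\le2\big(\sqrt{6\epsilon}\,r+\epsilon r+2\eta^*\big).$$

By (5), the least-squares operator of Step 3 has smallest singular value at least $1/2$. Therefore $\|b_{t+1}-a^*_S\|$ is at most twice the norm of the residual at $a^*_S$. That norm is at most

$$\|\mathcal Aa^*_S\|+|\ell(a^*_S)-1|+Y\le\eta^*+2X+Y.$$

Consequently,

$$r_{t+1}\le5X+2Y+2\eta^*\le\Big(\frac{10}{\sqrt{999}}+4\sqrt{6\epsilon}+14\epsilon\Big)r+30\eta^*.$$

The coefficient of $r$ is less than $1/2$, which proves (13).

By induction, $r_t\le2^{1-t}\epsilon+62\eta^*<1/2$ for all $t$. Applying (11) with $b'=a^*$ gives (6). ∎

If Step 2 returns a feasible point whose cost is within $\nu^2$ of the optimum, the bound in Lemma 7 increases by $\nu^2$. The right side of (13) then increases by at most $4\nu$. So $O(t)$ bits of accuracy suffice for geometric convergence over $t$ iterations.

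## V. Proofs of Theorem 2 and Corollary 1

**Theorem 2(a).** Choose a subgroup $U$ of order $q$. Let $\Omega=U^\perp$ be its annihilator, which has $N/q$ elements. The expected number of cosets of $U$ contained in $E$ is

$$\frac Nq\prod_{i=0}^{q-1}\frac{s-i}{N-i}\to\infty.$$

The indicators for distinct cosets are pairwise nonpositively correlated. By Chebyshev's inequality, $E$ contains some coset $x+U$ with probability tending to one.

The sources $1_E$ and $1_E-1_{x+U}$ have participation ratios $s$ and $s-q$. Their transforms agree outside $\Omega$, so they satisfy (3) with the same $y$. ∎

**Theorem 2(b).** Choose a subgroup $U$ whose order $q$ lies in $[\sqrt s/4,\sqrt s/2)$. The expected number of defects in each coset is $qs/N\ge16\log N$. By the Chernoff bound for sampling without replacement, every coset contains at least two defects with probability at least $1-1/N$.

Set $a=1$ on $E\cap U$. On any other coset, if it contains $m$ defects, assign to them the $m$ distinct $m$th roots of unity. These sum to zero, so $\hat a=|E\cap U|>0$ on $U^\perp$. Thus $v=1$ there.

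Since $\widehat{1_U}=q1_{U^\perp}$, the vector $1_U$ is feasible for (7), and its cost is $q<\sqrt s/2$. Any feasible multiple of $a$ has cost at least $s/\int|\hat a|\ge\sqrt s$. ∎

**Corollary 1.** Each misclassified site contributes at least $\alpha^2/4$ to the square of the left side of (6). This proves the bound on $|\hat E_t\triangle E|$.

Now let $w=0$. Inequality (16) in the Appendix shows that $\|\mathcal Ac\|^2+\ell(c)^2>0$ for every nonzero $c$ supported in $E$. So the solutions of $\mathcal Ac=0$ supported in $E$ form the real line spanned by $a$. The condition $\ell(c)>0$ fixes the sign. Finally, $V(x_j)=-a_j/u(x_j)$, and $P=\hat a/\hat u$ at the stated wavenumbers. ∎

## VI. Discussion and Conclusions

One wavefield determines both a nearly linear number of defects and the out-of-band symbol of the medium that contains them. They can be computed in polynomial time. This supports the baseline-free program of [1] directly under a wave equation, although with a different estimator.

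The result has several limitations.

- The grid is periodic and each defect occupies one site. Boundaries and the multi-pixel inclusions simulated in [1] are not covered.
- The method uses the evanescent part of the spectrum, where $P$ amplifies noise. For white noise of variance $\sigma^2$ per site, $\mathbb E\|n\|^2=\sigma^2\sum_{\xi\notin\Omega}P(\xi)^2$. Our noise condition can therefore be much more demanding than the one in [1].
- We obtain $\delta$ by compactness and give no numerical value for it. The case $s<1/\delta$ is not covered. We report no experiments.

Extended defects and the optimal noise level are natural next problems.

## VII. Appendix

### A. Proof of Lemma 1

For large $N$ we have $s\le N/2$. Given $x_1,\dots,x_{j-1}$, the index $j$ is then a hit with probability at most $2N^{-\gamma/3}$. A union bound over index sets shows that a fixed rule has at least $r$ hits with probability at most $4^sN^{-\gamma r/3}$.

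We have $|\mathcal C|\le(3\log^2N)^{2s}$ and $|\mathcal G_m|\le N^{6m}$. So there are at most $3N^{12m+1}(3\log^2N)^{2s}$ rules of order $m$. For the stated number of hits and large $C_\gamma$, the probability that some rule of order $m$ fails is at most $N^{-3}$. Summing over $m$ proves the lemma. ∎

### B. Proof of Lemma 2

For $S\subset\Gamma$, let $K_p(S)$ be the best constant in $\|\hat c\|_{L^p}\le K_p(S)\|c\|$ over $c$ supported in $S$. We use Bourgain's theorem in its random form ([21, Theorem 1 and its proof]; see also [22]):

> For each $p>2$ there is a constant $B_p$ such that, if $S$ includes each site independently with probability $N^{2/p-1}$, then $\mathbb EK_p(S)\le B_p$.

Call $S$ good if $K_p(S)\le4B_p$. Subsets of good sets are good. The random set above is good with probability at least $3/4$. For large $N$, it has at least $\frac12N^{1-\gamma/2}$ elements with probability at least $3/4$. By monotonicity, a uniformly random set of any fixed size at most $\frac12N^{1-\gamma/2}$ is good with probability at least $1/2$.

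Take $M=\lfloor N^{\gamma/2}/2\rfloor$ independent copies of $E$. Given its size, their union is a uniformly random set, so it is good with probability at least $1/2$. Hence $\Pr(E\text{ is good})^M\ge1/2$. For large $N$ this gives

$$\Pr(E\text{ is not good})\le(\log2)/M\le2N^{-\gamma/2}.\qquad∎$$

### C. Proof of Lemma 3

Delete the entries of $c$ that exceed $s^{-1/2}\log N$ in modulus. Their total squared norm is $O(\log^{-2}N)$. Round the real and imaginary parts of the other entries toward zero to obtain an element of $\mathcal C$. This changes $c$ by $o(1)$ in norm and increases no modulus.

Similarly, round $g$ to an element of $\mathcal G_m$ with $m=o(s)$. By Parseval's identity, these replacements change $\Psi_{g,c}$ by $o(1)$ in $L^2$. We may therefore assume that $c\in\mathcal C$ and $g\in\mathcal G_m$.

Fix $h\in\Gamma$ and follow rule (R2). All estimates below are uniform in $h$. Since $|\Phi_{j-1}|=1$, we have $\sum_x|\int\Phi_{j-1}\chi_x|^2=1$. The map $x\mapsto2x$ is at most eight-to-one. Thus

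$$|W_j|\le18\tau^{-2}\le18N^{1-\gamma/2}.$$

So, eventually, every index in $J=\{j:x_j\in W_j\}$ is a hit. The event $\mathcal E_1$ gives $|J|=o(s)$, and (8) gives $\|c_J\|\to0$.

For $j\notin J$, expand the exponential to second order, using

$$\big(\operatorname{Re}(c_j\chi_{x_j})\big)^2=\tfrac12|c_j|^2+\tfrac12\operatorname{Re}(c_j^2\chi_{2x_j}).$$

The definition of $W_j$ gives

$$\Big|\int\Phi_j-\big(1-\tfrac14|c_j|^2\big)\int\Phi_{j-1}\Big|\le\tau|c_j|+\tau|c_j|^2+|c_j|^3.$$

These errors sum to $o(1)$, because $\tau\sqrt s\to0$ and $\|c\|_\infty=O(s^{-1/4})$. Therefore

$$\int\Phi_s=e^{-\|c_{J^c}\|^2/4}\int\Phi_0+o(1).$$

Since $\Phi_s=\Phi_0\exp(i\operatorname{Re}\widehat{c_{J^c}})$ and $\|c_J\|\to0$, it follows that $\int\chi_h\Psi_{g,c}\to0$. ∎

### D. Proof of Lemma 4

Write $\Psi=\Psi_{g,c'}$. It suffices to show that $\int\Psi\,\bar{\hat c}\,\hat d\to0$. Indeed, applying that statement to $-g$, $-c'$ and $\overline{d(-\,\cdot\,)}$ and conjugating gives $\int\Psi\,\hat c\,\hat d\to0$.

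We may assume that $\|d\|\le1$ and that $d$ has at most $Ks$ nonzero entries.

Round $g$ and $c'$ as in the previous proof. The change in $\Psi$ is bounded and tends to zero in $L^2$, hence in every $L^r$ with $r<\infty$. By $\mathcal E_2$ and Hölder's inequality, the integral changes by $o(1)$.

Put $\psi=\Psi^\vee$, so that the integral equals $\langle c,\psi*d\rangle$. We have $\|\psi\|\le2$, and convolution by $\psi$ has norm at most $2$. By Lemma 3, $\|\psi\|_\infty\to0$.

*Step 1: sparsifying $d$.* Fix $\theta\in(0,1)$ and construct a random vector $b$ as follows. Keep the entries of $d$ whose modulus exceeds $(\theta s)^{-1/2}$. There are at most $\theta s$ of them. Independently, multiply each other entry by $1/\theta$ with probability $\theta$, and delete it otherwise. Then

$$\mathbb Eb=d,\qquad\|b\|\le1/\theta,\qquad\mathbb E|\operatorname{supp}b|\le(K+1)\theta s.$$

The variances $\mu(x)=\mathbb E|b(x)-d(x)|^2$ satisfy $\mu(x)\le1/(\theta^2s)$ and $\sum_x\mu(x)\le1/\theta$. Regarding $\mu$ as a measure,

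$$\mathbb E\big\|(\psi*(b-d))_E\big\|^2=\sum_h|\psi(h)|^2\,\mu(E-h). \tag{15}$$

*Step 2: the sum in (15) tends to zero.* For $h\ne0$, each pair of defects with difference $h$ makes its later index a hit of (R1). Each index accounts for at most two such pairs. Thus $|E\cap(E+h)|=o(s)$ uniformly in $h\ne0$. It follows that

$$\mu\big((E-h)\cap(E-h')\big)=o(1)\quad\text{uniformly in }h\ne h'.$$

Fix $\beta>0$ and let $M=\lceil2/(\beta\theta)\rceil$. If $M$ distinct shifts satisfied $\mu(E-h)>\beta$, Bonferroni's inequality would give $1/\theta\ge2/\theta-o(1)$. So eventually there are fewer than $M$ such shifts, and (15) is at most

$$4\beta+M\theta^{-1}\|\psi\|_\infty^2=4\beta+o(1).$$

Since $\beta$ is arbitrary, (15) tends to zero.

By Markov's inequality, some realization $b$ has at most $m=\lceil3(K+1)\theta s\rceil$ nonzero entries and satisfies $\|(\psi*(b-d))_E\|\to0$. Rounding $b$ toward zero into $\mathcal G_m$ preserves both properties. Eventually $g\in\mathcal G_m$ as well.

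*Step 3: counting.* The set $W=\{x:|(\psi*b)(x)|>\tau\}$ has at most $4\theta^{-2}N^{1-\gamma/2}$ elements. Let $J=\{j>j_0:x_j\in W\}$. By (R3) and $\mathcal E_1$, we have $|J|\le C_\gamma m+o(s)$. Using (8),

$$|\langle c,\psi*d\rangle|\le2\|c_J\|+\|c\|\,\|(\psi*(d-b))_E\|+\tau\|c\|_1\le C\theta^{1/4}+o(1).$$

The constant $C$ does not depend on $\theta$. Letting $\theta\to0$ completes the proof. ∎

### E. Proof of Lemma 5

Put $D'=e^{i\operatorname{Re}T}D$. It is square integrable by Fatou's lemma. Let $Y=\operatorname{Re}(t_1A+t_2B)$ with $t_1,t_2\in\mathbb C$, and let $\sigma^2=\mathbb EY^2$. We first show that

$$\mathbb E[G_YD']=0,\qquad\text{where }G_Y=e^{iY+\sigma^2/2}-1-iY.$$

Split the spread vector $t_1a+t_2c$ into $M$ blocks of consecutive indices, each of length at most $\lceil s/M\rceil$. Pass to a subsequence along which the real parts of their transforms converge to $Y_1,\dots,Y_M$, jointly with the other variables.

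By Lemma 3, the $Y_m$ are independent centered Gaussians with sum $Y$. By (8), their variances satisfy $\sigma_m^2=O(M^{-1/2})$. Define

$$Z_0=1,\qquad Z_m=Z_{m-1}e^{iY_m+\sigma_m^2/2}.$$

Lemma 4 gives

$$\mathbb E[(Z_{m-1}-1)Y_mD']=0\qquad(1\le m\le M).$$

The passage to the limit is justified by $\mathcal E_2$. It bounds the integrands in $L^r$, where $1/r=1/p+1/2<1$.

Telescoping $Z_M-1$ shows that

$$G_Y-i\sum_m(Z_{m-1}-1)Y_m=\sum_mZ_{m-1}\big(e^{iY_m+\sigma_m^2/2}-1-iY_m\big).$$

The terms on the right are martingale differences. The second moment of their sum is at most

$$e^{\sigma^2}\sum_m\big(e^{\sigma_m^2}-1-\sigma_m^2\big)=O(M^{-1/2}).$$

Hence $\mathbb E[G_YD']=O(M^{-1/4})$. The left side does not depend on $M$, so it is zero.

Let $D''$ be $D'$ minus its orthogonal projection onto the span of $1,A,\bar A,B,\bar B$. Gaussian integration by parts shows that $G_Y$ is orthogonal to this span. So $\mathbb E[G_YD'']=0$. Also $\mathbb E[(1+iY)D'']=0$ by construction. Therefore $\mathbb E[e^{iY}D'']=0$ for all $t_1,t_2$.

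By uniqueness of Fourier transforms, $\mathbb E[D''\mid A,B]=0$. Thus $\mathbb E[FD']=\mathbb E[FD'']=0$. ∎

### F. Proof of Lemma 6

Let $\|c\|,\|d\|\le1$, with $c$ supported in $E$. Define

$$\Delta_1=\int\bar v\hat d-\tfrac{\sqrt\pi}2\langle a,d\rangle,\qquad\Delta_2(c)=\int\bar v^2\hat c\,\hat d-\langle a,c\rangle\langle a,d\rangle.$$

Then

$$\big\langle c,\ Rd-\langle d,a\rangle a\big\rangle=\overline{\Delta_2(c)}+\int1_\Omega\,\bar{\hat c}\,\hat d.$$

By $\mathcal E_2$, the last term has modulus at most $C'_\gamma\delta^{1/2-1/p}$. It remains to show that $\Delta_1$ and $\Delta_2(c)$ are uniformly small when $\delta$ is small.

Consider any sequence of instances with $\delta\to0$. It is admissible, and $a$ is spread. By Lemma 3, $\hat a$ converges in law to a standard complex Gaussian $A$. Since $A\ne0$ almost surely, (3) and M3 imply that $v-\operatorname{sgn}\hat a\to0$ in measure.

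All the transforms are bounded in $L^2$, so we may pass to subsequences along which they converge jointly in law. By $\mathcal E_2$, the function $(1+|\hat a|+|\hat c|)|\hat d|$ is uniformly integrable. The integrals in $\Delta_1$ and $\Delta_2$ therefore converge to the corresponding expectations.

*The quantity $\Delta_1$.* Its limit is

$$\mathbb E\big[(\overline{\operatorname{sgn}A}-\tfrac{\sqrt\pi}2\bar A)D\big].$$

The first factor is orthogonal to $1,A,\bar A$, by rotation invariance and $\mathbb E|A|=\sqrt\pi/2$. The limit is zero by Lemma 5.

*The quantity $\Delta_2(c)$ for spread $c$.* Write $B=\beta A+B'$, where $\beta=\lim\langle a,c\rangle$ and $B'$ is independent of $A$. Since $(\overline{\operatorname{sgn}A})^2A=\bar A$, the limit is

$$\mathbb E\big[(\overline{\operatorname{sgn}A})^2B'D\big].$$

The factors $(\overline{\operatorname{sgn}A})^2$ and $B'$ are independent and centered. Their product is thus orthogonal to $1,A,\bar A,B',\bar B'$. The limit is zero by Lemma 5.

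*The quantity $\Delta_2(c)$ for thin $c$.* Here $\langle a,c\rangle\to0$ by (8). Let $T$ be the limit of $\hat c$. The variable $(\overline{\operatorname{sgn}A})^2$ is orthogonal to $1,A,\bar A$. Apply Lemma 5 with the thin vector $tc$ and with second spread vector zero. This gives

$$\mathbb E\big[(\overline{\operatorname{sgn}A})^2e^{i\operatorname{Re}(tT)}D\big]=0\qquad(t\in\mathbb C).$$

Since $|T||D|$ is integrable, we may differentiate at $t=0$ in the real and imaginary directions. We obtain $\mathbb E[(\overline{\operatorname{sgn}A})^2TD]=0$. Thus $\Delta_2(c)\to0$.

*Uniformity.* The first case shows that $|\Delta_1|\le\epsilon/5$ for small $\delta$, which is (9).

The thin case shows that there is $\theta>0$ such that, for small $\delta$, we have $|\Delta_2(c)|\le\epsilon/3$ whenever $c$ has at most $\theta s$ nonzero entries. Otherwise, letting both $\theta$ and $\delta$ tend to zero would give a thin counterexample.

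Fix this $\theta$. If $\|c\|_\infty\le(\theta s)^{-1/2}$, then $s\|c\|_4^4\le1/\theta$. So the spread case gives $|\Delta_2(c)|\le\epsilon/3$ for all such $c$ when $\delta$ is small.

Splitting at height $(\theta s)^{-1/2}$ writes any $c$ in the unit ball as a sum of one vector of each kind. As $\Delta_2$ is linear in $c$, we get $|\Delta_2(c)|\le2\epsilon/3$. Decreasing $\delta$ until $C'_\gamma\delta^{1/2-1/p}\le\epsilon/3$ proves (10). ∎

### G. Proof of Lemma 7

Let $d$ have at most $k$ nonzero entries. Write $d=c+e$, with $c=d_E$ and $e=d_{E^c}$, and put $\beta=\operatorname{Re}\langle a,c\rangle$. Since $R$ is self-adjoint, (10) gives

$$\operatorname{Re}\langle d,Rd\rangle-\operatorname{Re}\langle e,Re\rangle=\operatorname{Re}\langle c,R(c+2e)\rangle\le\operatorname{Re}\big(\langle c,a\rangle^2\big)+2\epsilon\|d\|^2\le\beta^2+2\epsilon\|d\|^2.$$

Using $\|\mathcal Ad\|^2=\frac12\big(\|d\|^2-\operatorname{Re}\langle d,Rd\rangle\big)$, we obtain

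$$\|\mathcal Ad\|^2\ge\|\mathcal Ae\|^2+\tfrac12\|c\|^2-\tfrac12\beta^2-\epsilon\|d\|^2.$$

By (12), $\ell(d)^2\ge\beta^2-2\epsilon\|d\|^2$ and $\ell(e)^2\le\epsilon\|d\|^2$. Therefore

$$\|\mathcal Ad\|^2+\ell(d)^2\ \ge\ \|\mathcal Ae\|^2+\ell(e)^2+\tfrac12\|c\|^2-4\epsilon\|d\|^2. \tag{16}$$

Let $\lambda$ solve Step 2. Define a competitor by

$$\lambda'_x=0\quad(x\in S\cap E),\qquad\lambda'_x=(1-6\epsilon)\lambda_x+6\epsilon\quad(x\in S\setminus E).$$

Its entries lie in $[0,1]$. For $e$ supported in $S\setminus E$, feasibility of $\lambda$ gives

$$Q_{\lambda'}(e)\ge\big(\tfrac14(1-6\epsilon)+6\epsilon\big)\|e\|^2=\big(\tfrac14+\tfrac92\epsilon\big)\|e\|^2.$$

By (16), every $d$ supported in $S$ then satisfies

$$Q_{\lambda'}(d)\ge\big(\tfrac14+\tfrac12\epsilon\big)\|e\|^2+\big(\tfrac12-4\epsilon\big)\|c\|^2\ge\tfrac14\|d\|^2.$$

So $\lambda'$ is feasible. Optimality of $\lambda$ yields

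$$\sum_{x\in S\cap E}\lambda_x|z(x)|^2\le\sum_{x\in S\setminus E}(\lambda'_x-\lambda_x)|z(x)|^2\le6\epsilon\|z_{E^c}\|^2.\qquad∎$$
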